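# The Price of Selecting the Sub-Model: Sharp Risk Bounds for Shrinkage Estimation in Linear Mixed Models under Multicollinearity

Claude

*Autonomous unpublished manuscript*

**Abstract:** The sub-model toward which a Stein-type estimator shrinks is often chosen from the data. We ask what this costs and how the cost depends on multicollinearity. We work in the Gaussian linear mixed model with known covariance matrix, zero ridge penalty and prediction loss, with sub-models that omit at least three dimensions. In this setting, shrinkage toward a fixed sub-model dominates generalized least squares (GLS). We show that shrinkage toward the best-fitting of two or more distinct sub-models of equal size never does. However, for every rule that retains at most $p_1$ of the $p$ predictors, the risk of the positive-part estimator exceeds that of GLS by at most a constant times $p_1\log(e\kappa)$, where $\kappa$ is a condition number of the design. The number of candidate sub-models does not enter this bound, and $p$ may exceed the sample size. For full-rank designs with $p/p_1\to\infty$ and condition number at most $\kappa_0\to\infty$, the worst excess risk is $(2+o(1))\,p_1\log\min(\kappa_0,p/p_1)$. For orthogonal predictors it is $(2/\pi+o(1))\,p_1$ when $p_1$ and $p/p_1$ both diverge. We also give a randomized selection rule under which the positive-part estimator dominates GLS exactly.

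**Keywords:** linear mixed model; pretest and shrinkage estimation; sub-model selection; multicollinearity; condition number; high-dimensional data

## 1. Introduction

Longitudinal studies in genetics and medicine often record many correlated predictors, of which only a few are expected to matter. A common strategy is to fit a full model and a small sub-model, and to combine the two fits through a pretest or a Stein-type weight. The appeal of the Stein-type weight is its guarantee. Under prediction loss it improves on least squares whether or not the sub-model is correct [1,2].

Opoku, Ahmed and Nathoo [3] develop this strategy for the linear mixed model (LMM) with multicollinear predictors. Their theory fixes the sub-model in advance. Their simulations use equicorrelated predictors and measure multicollinearity by a condition number index (CNI). In their applications, the sub-model is found from the study data by AIC or by screening. This raises a question: *once the sub-model is selected, how much worse than the full model can the shrinkage estimator be, and is the answer governed by the number of predictors or by the CNI?*

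Data-dependent shrinkage targets have been studied from several directions. Ref. [4] shows that a target drawn symmetrically around the observation increases the risk. Ref. [5] constructs target subspaces by clustering and analyzes the loss per coordinate in large dimension. Ref. [6] keeps the guarantee by averaging over targets instead of choosing one. Recently, ref. [7] selects the sub-model on a separate sample and makes no dominance claim.

Finite-sample bounds for selection among shrinkage or linear estimators appear in [8–10]. They concern particular selection criteria, and the general bounds grow with the number of candidates. For the sub-model estimator itself, a $\log p$ cost of selection occurs even with orthogonal predictors [11]. Ref. [12] shows that best subset selection has unbounded degrees of freedom at distant points where sub-models are tied. Our lower bounds use the same tie mechanism.

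To our knowledge, the worst-case excess risk of shrinkage after selection has not been determined. We bound it for arbitrary selection rules and find its leading constant when $p/p_1\to\infty$. The usual factor $\log p$ is replaced by the logarithm of the condition number. The reason is a geometric fact: the residuals of a fixed vector on all sub-models of size $p_1$ point in few essentially different directions, however many predictors there are.

Section 2 gives the model, the estimators and the restrictions under which we work. Section 3 contains the finite-sample risk results, and Section 4 gives the sharp constants. Section 5 describes a selection rule that preserves dominance, and Section 6 concludes. Proofs are in the appendices.

## 2. Model and Estimation Strategies

### 2.1. Linear Mixed Model

Stacking all subjects gives $Y=X\beta+Za+\epsilon$, with independent centered Gaussian random effects and errors. Thus $Y\sim\mathcal N(X\beta,V)$, where $X$ has $p$ columns. Put $B=X^TV^{-1}X$.

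Let $x_1,\dots,x_p$ be the columns of $V^{-1/2}X$, let $\mathcal H$ be their span, and let $r=\dim\mathcal H$. The projection of $V^{-1/2}Y$ on $\mathcal H$ is
$$W=\theta+\eta,\qquad \theta=V^{-1/2}X\beta,$$
where $\eta$ is standard normal on $\mathcal H$.

**Assumption 1.** *The matrix $V$ is known and positive definite, $1\le p_1\le r-3$, and any $p_1$ columns of $X$ are linearly independent.*

This assumption holds throughout. We measure multicollinearity by
$$\kappa=\frac{\lambda_{\max}(B)}{\min_{|S|=p_1}\lambda_{\min}(B_{SS})}.$$
It never exceeds $\mathrm{CNI}=\lambda_{\max}(B)/\lambda_{\min}(B)$, and it remains finite when $p>r$.

### 2.2. Pretest and Shrinkage Estimation Strategies

For $S\subset\{1,\dots,p\}$ with $|S|\le p_1$, let $P_S$ be the projection on the span of $\{x_j:j\in S\}$. The full model (GLS) fit is $W$ and the sub-model fit is $P_SW$. Put
$$R_S=W-P_SW,\qquad L_S=\|R_S\|^2,\qquad c_S=r-|S|-2.$$
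Here $L_S$ is the likelihood ratio statistic for the sub-model. The pretest (PT), shrinkage (SE) and positive-part shrinkage (PS) estimators are $\hat\theta_S=W-\gamma_S(L_S)R_S$, where
$$\gamma_S^{\rm PT}(L)=I(L\le d_S),\qquad \gamma_S^{\rm SE}(L)=c_S/L,\qquad \gamma_S^{\rm PS}(L)=\min(1,c_S/L),$$
and $d_S$ is a critical value.

These are the estimators of [3] with ridge constant zero, applied to the whole coefficient vector, with $r-|S|$ as the number of restrictions. We use the prediction loss
$$(\hat\beta-\beta)^TB(\hat\beta-\beta)=\|\hat\theta-\theta\|^2,$$
since the sub-vector of retained coefficients is no longer a fixed target after selection.

Under this loss, GLS has risk $r$, and SE and PS dominate it for each fixed $S$ [1,2]. With a fixed positive ridge constant there would be no such guarantee to lose, because the full ridge estimator is then proper Bayes and admissible.

### 2.3. Sub-Model Selection

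A *selection rule* is any random set $\hat S$ with $|\hat S|\le p_1$. It may depend on the data in any way. Its *excess risk* is
$$\mathcal E(\beta,\hat S)=E\|\hat\theta_{\hat S}-\theta\|^2-r.$$
Given a family $\mathcal F$ of sets of size $p_1$, the *best-fit rule* minimizes $L_S$ over $\mathcal F$.

## 3. Risk Results

**Theorem 1.** *Suppose that two members of $\mathcal F$ have different column spans. For SE and for PS, the best-fit rule has $\mathcal E(\beta,\hat S)>0$ for some $\beta$.*

**Proof.** See Appendix B.1. □

The guarantee is thus lost in every design. To bound the damage, we study the bias vectors $b_S=\theta-P_S\theta$.

**Proposition 1.** *For each $\theta$ and each integer $A\ge1$, there is a family $\mathcal T_A$ of at most $(2eA)^{p_1}$ sets of size at most $p_1$ with the following property. Every $S$ with $|S|\le p_1$ contains some $T\in\mathcal T_A$ such that*
$$\|b_T-b_S\|^2\le\frac{\kappa}{A}\,\|b_T\|^2 .$$
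*If $A\ge p$, the family consists of all sets of size at most $p_1$.*

**Proof.** See Appendix A. □

From now on, $C$ denotes an absolute constant that may change from line to line. Define
$$h=p_1\log(ep/p_1),\qquad \psi(\kappa)=\inf_{0<\varepsilon<1}2(1+3\varepsilon)^2\log(30\kappa/\varepsilon^2).$$
Then $\psi(\kappa)\le C\log(e\kappa)$. Taking $\varepsilon=1/\log\kappa$ gives $\psi(\kappa)\le2\log\kappa+4\log\log\kappa+O(1)$ as $\kappa\to\infty$.

**Theorem 2.** *The following hold for every $\beta$ and every selection rule.*

*(a) If $h\le r/320$, then for SE and PS,*
$$\mathcal E(\beta,\hat S)\le\{1+C(r^{-1/2}+h/r)\}\,\min\{p_1\psi(\kappa),\,2h+2\}.$$

*(b) For PS, with no condition on $h$,*
$$\mathcal E(\beta,\hat S)\le Cp_1\log(e\kappa).$$

*(c) If $h\le r/320$ and all $d_S\le1.1r$, then for PT, $\mathcal E(\beta,\hat S)\le Ce^{-r/C}$.*

**Proof.** See Appendix B.2. □

These results have three consequences.

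1. In designs with bounded $\kappa$, PS loses at most a constant per retained predictor, however large the search. An example is $B_{ij}=\rho^{|i-j|}$ with $0\le\rho<1$, for which $\kappa\le(1+\rho)^2/(1-\rho)^2$ for all $p$.
2. The bounds cover screening, stepwise selection, AIC and LASSO selection alike, provided that at most $p_1$ predictors are retained.
3. The condition on $d_S$ holds for any fixed test level once $r$ is large. In the designs of Section 4, selection therefore reverses the usual worst-case ranking. The excess risk of PT is at most exponentially small, while that of SE and PS reaches at least order $p_1$.

## 4. Asymptotic Results for Orthogonal and Multicollinear Designs

Let $\mathcal W(B)$ be the supremum of $\mathcal E(\beta,\hat S)$ over all $\beta$ and all selection rules.

**Theorem 3.** *Let $X$ have full column rank and let $p/p_1\to\infty$. The following hold for both SE and PS.*

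*(a) If $\kappa_0\to\infty$, then*
$$\sup_{B:\ \mathrm{CNI}\le\kappa_0}\mathcal W(B)=(2+o(1))\,p_1\log\min(\kappa_0,\,p/p_1).$$

*(b) If $B\propto I$, then $\mathcal W(B)$ has exact order $p_1$. If also $p_1\to\infty$, then*
$$\mathcal W(B)=(2/\pi+o(1))\,p_1 .$$

*(c) If $B\propto(1-\rho)I+\rho\mathbf 1\mathbf 1^T$ with $\rho\in(0,1)$ fixed, then*
$$\mathcal W(B)=(2+o(1))\,\frac{\rho p_1}{1-\rho+\rho p_1}\;p_1\log(p/p_1).$$

*Each statement remains true if the supremum over rules is replaced by the best-fit rule over all sets of size $p_1$.*

**Proof.** See Appendix B.3. □

The lower bound in (a) comes from a block of equicorrelated predictors. By (c), the correlation pattern used in the simulations of [3] incurs the full logarithmic cost. When $p_1\to\infty$, it is asymptotically as unfavorable as any full-rank design, for every fixed $\rho>0$.

## 5. A Selection Strategy That Preserves Dominance

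Let $\mathcal F$ be any nonempty family of sets of size at most $p_1$, with fixed weights $\pi_S>0$. For $a\ge0$, draw $\hat S$ with conditional probabilities
$$w_S(W)\ \propto\ \pi_S\exp\Big\{-a\int_0^{L_S}\gamma_S^{\rm PS}(u)\,du\Big\},\qquad S\in\mathcal F. \tag{1}$$
For $a=1/2$, these are the multiple shrinkage weights of [6], which are used there for averaging. Here they are used to draw a single sub-model. Tempering the weights in this way follows an idea from exponential weighting [13].

**Theorem 4.** *If $0\le a\le1/4$, then PS with rule (1) has $\mathcal E(\beta,\hat S)<0$ for all $\beta$. For each $a>1/4$, this fails for some design with two candidates.*

**Proof.** See Appendix B.4. □

For $a>0$ the rule still detects a strong sparse signal. Suppose that $\theta=t\theta_0$ and that $\theta_0$ lies in the span of exactly one candidate. As $t\to\infty$, the unnormalized weights of all other candidates tend to zero in probability, so that candidate is selected with probability tending to one.

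## 6. Conclusions

Choosing the best-fitting sub-model always breaks the dominance of Stein-type estimators over GLS. For the positive-part estimator, the loss under any selection rule is controlled by the size of the sub-model and the logarithm of the condition number. The bound is asymptotically sharp, and randomized selection removes the loss entirely.

The analysis assumes known variance components, no ridge penalty and prediction loss. Estimated variance components and cross-validated ridge constants are not covered. The exact constant for a fixed condition number greater than one also remains open.

## Appendix A

Maxima over $S$ are over $|S|\le p_1$ unless stated otherwise. There are at most $e^h$ such sets. For random variables, $\|\cdot\|_q$ is the $L^q$ norm. Put $u_S=b_S/\|b_S\|$, with $u_S=0$ if $b_S=0$, and define
$$\xi_S=-\langle\eta,u_S\rangle,\qquad \xi_*=\max_S|\xi_S|,\qquad K=E\xi_*^2 .$$

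We use two standard facts [14].

* **(F1)** A 1-Lipschitz function $f$ of $\eta$ has variance at most one, and $P(f>Ef+x)\le e^{-x^2/2}$ for $x>0$.
* **(F2)** If $U_1,\dots,U_n$ satisfy $P(|U_i|>x)\le e^{-x^2/2}$ for $x>0$, then $E\max_iU_i^2\le2\log n+2$. This applies to centered normal variables with variance at most one.

**Proof of Proposition 1.** The construction resembles the fingerprint method of [15], and the eigenvalue step is familiar from greedy subset selection [16].

Given a set $T$, list the indices outside $T$ in nonincreasing order of $a_j=\langle x_j,b_T\rangle^2$, breaking ties by index. A *move* from $T$ chooses $l\ge1$ and adds $l$ indices from among the first $Al$ in this list. Let $\mathcal T_A$ consist of the sets of size at most $p_1$ that can be reached from $\emptyset$ by zero or more moves. If $A\ge p$, every such set can be reached.

A move of size $l$ has at most $\binom{Al}{l}\le(eA)^l$ outcomes, and an integer $n\ge1$ has $2^{n-1}$ compositions. Hence
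$$|\mathcal T_A|\le1+\tfrac12\sum_{n=1}^{p_1}(2eA)^n\le(2eA)^{p_1}.$$

Given $S$, take a maximal $T\in\mathcal T_A$ contained in $S$. Let $i_1<i_2<\cdots$ be the positions of the elements of $S\setminus T$ in the list for $T$. If $i_l\le Al$ for some $l$, then adding the first $l$ of these elements is a move, which contradicts maximality. Hence $i_l>Al$ for every $l$.

The value $a_j$ at position $i_l$ is therefore at most the average of the values at positions $A(l-1)+1,\dots,Al$. These blocks are disjoint, and $a_j=0$ for $j\in T$. Thus
$$\sum_{j\in S}a_j\le\frac1A\sum_{j=1}^pa_j\le\frac{\lambda_{\max}(B)}{A}\|b_T\|^2 .$$
Since $T\subset S$, we have $b_T-b_S=P_Sb_T$. Finally, $\|P_Sb_T\|^2\le\sum_{j\in S}a_j/\lambda_{\min}(B_{SS})$, and eigenvalue interlacing gives $\lambda_{\min}(B_{SS})\ge\lambda_{\max}(B)/\kappa$. The case $S=\emptyset$ is trivial. □

**Lemma A1.** $K\le\min\{p_1\psi(\kappa),\,2h+2\}$.

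**Proof.** The second bound is (F2). For the first, fix $\varepsilon\in(0,1)$ and put
$$A_i=4^i\lceil\kappa/\varepsilon^2\rceil,\qquad \ell=\log(30\kappa/\varepsilon^2),\qquad G_i=\max_{S\in\mathcal T_{A_i}}|\xi_S|.$$
Then $G_i=\xi_*$ for large $i$. Since $4e^2<30$ and $\log4\le\ell/2$,
$$2\log|\mathcal T_{A_i}|+2\le2p_1\log(2e^2A_i)\le2p_1\ell\,(1+i/2).$$

For $i\ge1$ and $S\in\mathcal T_{A_i}$, choose $T\in\mathcal T_{A_{i-1}}$ as in Proposition 1. We have $b_S\perp b_T-b_S$. So if $b_S\neq0$, the sine of the angle between $b_S$ and $b_T$ is $\|b_T-b_S\|/\|b_T\|\le2^{1-i}\varepsilon$. Hence
$$u_S=\alpha_Su_T+f_S,\qquad 0\le\alpha_S\le1,\qquad \|f_S\|\le2^{1-i}\varepsilon .$$
If $b_S=0$, take $\alpha_S=0$ and $f_S=0$.

It follows that $G_i\le G_{i-1}+\max_{S\in\mathcal T_{A_i}}|\langle\eta,f_S\rangle|$. By (F2) and Minkowski's inequality,
$$\|\xi_*\|_2\le\sqrt{2p_1\ell}\,\Big\{1+\varepsilon\sum_{i\ge1}2^{1-i}\sqrt{1+i/2}\Big\}\le\sqrt{2p_1\ell}\,(1+3\varepsilon).$$
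The last step uses Jensen's inequality, which bounds the sum by $2\sqrt2$. □

**Lemma A2.** *If $B\propto I$, then $\sqrt K\le\sqrt{2p_1/\pi}+C\sqrt{\log(p_1+1)}$.*

**Proof.** Use the normalized columns as coordinates, so that $b_S$ is $\theta$ with the coordinates in $S$ set to zero. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

Comparing the Gaussian measure of a square with that of its circumscribed disc gives $(2\Phi(z)-1)^2\le1-e^{-z^2}$. Equivalently, $\phi^2\le(2/\pi)\Phi(1-\Phi)$. For $a>0$, let $z$ solve $2az-a^2=-2/\pi$. Then
$$E\max(2a\eta_1-a^2,-2/\pi)=2a\phi(z)-a^2\{1-\Phi(z)\}-\tfrac2\pi\Phi(z)\le\frac{\phi(z)^2}{1-\Phi(z)}-\tfrac2\pi\Phi(z)\le0 .$$
By symmetry, the left side is nonpositive for every real $a$. For $\lambda>0$ we obtain
$$E\max_S\{2\lambda\langle\eta,b_S\rangle-\lambda^2\|b_S\|^2\}\le\frac{2p_1}\pi+\sum_jE\max(2\lambda\theta_j\eta_j-\lambda^2\theta_j^2,-2/\pi)\le\frac{2p_1}{\pi}.$$

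For $\nu>0$ with $\nu\ge\min_S\|b_S\|$, put $U_\nu(\eta)=\max\{\langle\eta,b_S\rangle/\nu:\|b_S\|\le\nu\}$. This function is 1-Lipschitz. Choosing $\lambda=\sqrt{2p_1/\pi}/\nu$ gives $EU_\nu\le\sqrt{2p_1/\pi}$.

Only a few values of $\nu$ are needed. Order the coordinates so that $|\theta_1|\ge|\theta_2|\ge\cdots$, and let $i\le p_1+1$ be the first index not in $S$. Then
$$\|b_S\|^2\le\sum_{j\ge i}\theta_j^2\le\|b_S\|^2+p_1\theta_i^2\le(p_1+1)\|b_S\|^2.$$
Hence there is a grid of at most $Cp_1^3$ values $\nu$ such that every nonzero $\|b_S\|$ lies in one of the intervals $[\nu/(1+1/p_1),\nu]$. Consequently,
$$\xi_*\le(1+1/p_1)\max_{\nu,\pm}\,U_\nu(\pm\eta)_+ .$$
By (F1), we may apply (F2) to the variables $(U_\nu(\pm\eta)-\sqrt{2p_1/\pi})_+$, and the lemma follows. □

## Appendix B

Writing $\gamma_S$ for $\gamma_S(L_S)$, put
$$D_S=\|\hat\theta_S-\theta\|^2-\|\eta\|^2=-2\gamma_S\langle\eta,R_S\rangle+\gamma_S^2L_S .$$
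Thus $\mathcal E=ED_{\hat S}$.

### Appendix B.1

**Lemma A3.** *Let $\hat S$ be the best-fit rule on $\mathcal F$ and let $c=r-p_1-2$. Suppose that $\min_{S\in\mathcal F}\|\theta_0-P_S\theta_0\|=1$, and let $\theta=t\theta_0$ with $t\ge2\sqrt r$. Let $\zeta$ be the largest $\xi_S$ among the sets attaining this minimum, and put $w=E\zeta$. For SE and PS,*
$$\mathcal E\ge\frac c{t^2}\Big\{2tw+c-2r-12\sqrt{r(w^2+1)}-\frac{18r^{3/2}}t\Big\}-E\big[\|\eta\|^2I(\|\eta\|>t/2)\big]. \tag{A1}$$

**Proof.** First suppose that $\|\eta\|\le t/2$. Every $S\in\mathcal F$ then has $L_S\ge t^2/4>c$, so $\gamma_S=c/L_S$ for both estimators. The identity $2\langle\eta,R_S\rangle=\|(I-P_S)\eta\|^2+L_S-\|b_S\|^2$ gives
$$D_S=-c+\frac{c\,\{\|b_S\|^2+c-\|(I-P_S)\eta\|^2\}}{L_S}.$$
The expression in braces is at least $t^2+c-\|\eta\|^2>0$.

Comparing $\hat S$ with a set that attains $\zeta$ gives $L_{\hat S}\le Q:=t^2-2t\zeta+\|\eta\|^2$. Therefore
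$$D_{\hat S}\ge cH/Q,\qquad H=2t\zeta+c-2\|\eta\|^2 .$$
Since $(t-\|\eta\|)^2\le Q\le(t+\|\eta\|)^2$, we have $|t^2/Q-1|\le6\|\eta\|/t$. This yields
$$D_{\hat S}\ge\frac c{t^2}\Big(H-\frac{6|H|\,\|\eta\|}t\Big)-\|\eta\|^2I(\|\eta\|>t/2).$$

The last inequality also holds when $\|\eta\|>t/2$, because its first term is then nonpositive and $D_{\hat S}\ge-\|\eta\|^2$ always. Now take expectations. By (F1), $\|H\|_2\le2t\sqrt{w^2+1}+3r$, and the Cauchy–Schwarz inequality gives (A1). □

**Proof of Theorem 1.** The union of the candidate spans is closed, and it is not convex. Indeed, if it were convex it would be a subspace, and hence equal to one of the spans. All spans have dimension $p_1$, so they would then coincide.

The Bunt–Motzkin theorem [17] states that a nonempty closed subset of Euclidean space is convex if every point has a unique nearest point in it. Hence some $\theta_0$ has two distinct nearest points $P_S\theta_0$ and $P_{S'}\theta_0$ in the union. Rescale $\theta_0$ so that its distance to the union is one. Then
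$$w\ge E\max(\xi_S,\xi_{S'})=\|u_S-u_{S'}\|/\sqrt{2\pi}>0 .$$
By (A1), $\liminf_{t\to\infty}t\,\mathcal E\ge2cw>0$. □

### Appendix B.2

**Proof of Theorem 2.** Assume first that $h\le r/320$. Put
$$\Pi_S=P_S+u_Su_S^T,\qquad \Lambda=\max_S\|\Pi_S\eta\|^2,\qquad \delta=\frac{\big|\|\eta\|^2-r\big|+\Lambda}{r}.$$

Each $\Pi_S$ is a projection of rank at most $p_1+1$, so $Ee^{\Lambda/4}\le e^h2^{(p_1+1)/2}\le e^{2h}$. It follows that $\|\Lambda\|_2\le14h$ and $P(\Lambda>r/20)\le e^{-r/160}$. The chi-square tail bound gives $P(|\|\eta\|^2-r|>r/20)\le2e^{-r/3200}$. Hence
$$\|\delta\|_2\le C(r^{-1/2}+h/r),\qquad P(\delta>0.1)\le3e^{-r/3200}. \tag{A2}$$

*The event $\delta\le0.1$.* Fix $S$ and drop it from the notation. Put $y=\|b\|-\xi$ and $s^2=\|(I-\Pi)\eta\|^2$, so that $s^2\ge(1-\delta)r$. Since $R=yu+(I-\Pi)\eta$,
$$L=y^2+s^2,\qquad D=2\gamma\xi y-2\gamma s^2+\gamma^2L .$$

For SE and PS we have $0\le\gamma L\le r$, so $\gamma s^2\ge(1-\delta)\gamma^2L$. Therefore
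$$D\le2\gamma\xi y-(1-2\delta)\gamma^2y^2\le\frac{\xi^2}{1-2\delta}\le(1+3\delta)\,\xi_*^2 .$$

For PT, either $\gamma=0$ and $D=0$, or $\gamma=1$ and $y^2\le L\le1.1r$. In the second case, $\xi^2\le\Lambda\le0.1r$ gives
$$D\le(2\sqrt{0.11}-1.8+1.1)\,r<0 .$$

*The event $\delta>0.1$.* We always have $D_S\le\|\eta\|^2+2\gamma_S^2L_S$. For PS and PT, $\gamma_S^2L_S\le1.1r$. For SE, $\gamma_S^2L_S\le r^2/\min_TL_T$.

Each $L_T$ is stochastically at least $\chi^2_m$, where $m=r-p_1\ge319$. The Chernoff bound gives $P(\chi^2_m\le um)\le(eu)^{m/2}$ for $0<u\le1$. Since $h\le m/2$, a union bound gives
$$P(\min_TL_T\le um)\le(e^2u)^{m/2}.$$
Thus $\|1/\min_TL_T\|_2\le C/r$.

For all three estimators, $D_{\hat S}$ is therefore bounded above by a variable of $L^2$ norm at most $Cr$. By (A2) and the Cauchy–Schwarz inequality, this event contributes at most $Cre^{-r/6400}$. This proves (c).

*Proof of (a).* The function $\xi_*$ is 1-Lipschitz, so (F1) gives $\|\xi_*\|_4^2\le C(K+1)$. Combining the two events and using $E[\delta\xi_*^2]\le\|\delta\|_2\|\xi_*\|_4^2$, we obtain
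$$\mathcal E\le K+C(K+1)(r^{-1/2}+h/r). \tag{A3}$$
Lemma A1, whose bound is at least one, now proves (a).

*Proof of (b).* By (a), we may assume that $h>r/320$. For PS, $D_S\le\|\eta\|^2+2r$, so $\mathcal E\le3r$.

Each diagonal entry of $B$ is at least $\lambda_{\max}(B)/\kappa$, while $\operatorname{tr}B\le r\lambda_{\max}(B)$. Hence $p\le\kappa r$. The inequality $h>r/320$ then gives
$$r/p_1<320\{\log(e\kappa)+\log(r/p_1)\}.$$
Since $320\log x\le x/2+C$ for $x\ge1$, we conclude that $r\le Cp_1\log(e\kappa)$. □

### Appendix B.3

**Proof of Theorem 3.** Here $r=p\to\infty$ and $h/r\to0$.

*Upper bounds.* Part (a) follows from Theorem 2(a). Part (b) follows from (A3) and Lemma A2.

For (c), realize the design in $\mathbb R^{p+1}$, with coordinates $0,\dots,p$, as $x_j=\sqrt\rho\,\mathbf e_0+\sqrt{1-\rho}\,\mathbf e_j$. Extend $\eta$ to a standard normal vector on $\mathbb R^{p+1}$, which leaves each $\xi_S$ unchanged. Put $\tau^2=\rho/(1-\rho)$, and let $b_0$ be coordinate $0$ of $b_S$.

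For $j\ge1$ outside $S$, coordinate $j$ of $b_S$ equals $\theta_j$. For $j\in S$, it equals $-\tau b_0$, because $b_S\perp x_j$. The Cauchy–Schwarz inequality gives
$$\xi_S^2\le\frac{\big(\sum_{j\ge1,\,j\notin S}\theta_j\eta_j\big)^2}{\sum_{j\ge1,\,j\notin S}\theta_j^2}+\frac{\big(\eta_0-\tau\sum_{j\in S}\eta_j\big)^2}{1+\tau^2|S|},$$
with $0/0=0$. Apply Lemma A2 to the first term, and (F2) to the variables $|S|^{-1/2}\sum_{j\in S}\eta_j$. This gives
$$\sqrt K\le C\sqrt{p_1}+1+\Big\{\frac{\tau^2p_1}{1+\tau^2p_1}(2h+2)\Big\}^{1/2}.$$
The fraction equals $\rho p_1/(1-\rho+\rho p_1)$, which is at least $\rho$. So (A3) gives the upper bound in (c).

*Lower bounds.* Let $\mathcal F$ consist of all sets of size $p_1$. In Lemma A3 we have $w^2\le2h+2=o(r)$ and $c\sim r$. If $w$ is bounded away from zero, take $t=c/w$. Then $t/\sqrt r\to\infty$, the expression in braces in (A1) is $3c-2r-o(r)\sim c$, and the last term tends to zero. Thus the best-fit rule has
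$$\mathcal E\ge(1-o(1))\,w^2. \tag{A4}$$

It remains to compute $w$. Let $2p_1\le n\le p$, and define
$$v=n^{-1/2}\mathbf 1_{\{1,\dots,n\}},\qquad B=I+(\kappa_0-1)vv^T .$$
The CNI is $\kappa_0$. The risk depends on the design only through $B$, so we may take the $x_j$ to be the columns of $B^{1/2}$. Let $\theta_0$ be a positive multiple of $v$.

For $S\in\mathcal F$, put $J=\{1,\dots,n\}\setminus S$ and $l=n-|J|$, and define
$$z_S=B^{-1/2}\mathbf 1_J=\mathbf 1_J-(1-\kappa_0^{-1/2})(n-l)\,n^{-1/2}v .$$
This vector is orthogonal to $x_j$ for $j\in S$, and it lies in the span of these columns and $v$. Hence $v-P_Sv$ is the projection of $v$ on $z_S$. Direct calculation gives
$$\langle v,z_S\rangle=\frac{n-l}{\sqrt{n\kappa_0}},\qquad \|z_S\|^2=\frac{n-l}{n}\Big(l+\frac{n-l}{\kappa_0}\Big),\qquad \|v-P_Sv\|^2=\frac{n-l}{\kappa_0l+n-l}.$$

The last expression decreases in $l$, so the nearest candidates are the $p_1$-subsets of $\{1,\dots,n\}$. For these, $u_S=z_S/\|z_S\|$, and $-z_S$ equals $\mathbf 1_S$ plus a vector that does not depend on $S$. Let $M_n$ be the expected sum of the $p_1$ largest among $n$ independent standard normals. Then
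$$w^2=\frac{M_n^2}{p_1(1-p_1/n)\{1+(n/p_1-1)/\kappa_0\}} . \tag{A5}$$

Splitting the $n$ variables into $p_1$ groups gives $M_n\ge p_1E\max_{i\le\lfloor n/p_1\rfloor}\eta_i$. In particular, $M_n\ge(1-o(1))\,p_1\sqrt{2\log(n/p_1)}$ when $n/p_1\to\infty$. We now apply (A4) and (A5) in each case.

* For (a), put $\mu=\min(\kappa_0,p/p_1)$ and $n=p_1\lfloor\mu/\log\mu\rfloor$. Then $w^2\ge(2-o(1))\,p_1\log\mu$.
* For (b), take $\kappa_0=1$ and $n=2p_1$. Then $w^2=M_{2p_1}^2/p_1\ge p_1/\pi$. As $p_1\to\infty$, the law of large numbers for the upper half of a sample gives $M_{2p_1}/p_1\to\sqrt{2/\pi}$.
* For (c), take $n=p$ and $\kappa_0=1+p\rho/(1-\rho)$, which gives the equicorrelated design. The denominator in (A5) is asymptotic to $(1-\rho+\rho p_1)/\rho$, and the stated lower bound follows. □

### Appendix B.4

**Proof of Theorem 4.** Put $g_S=\gamma_S^{\rm PS}(L_S)R_S$ and $\bar g=\sum_Sw_Sg_S$, with sums over $\mathcal F$. The functions $g_S$ and $w_S$ are bounded and Lipschitz in $W$, and $\nabla w_S=-2aw_S(g_S-\bar g)$. Stein's identity [18], $E\langle\eta,f(W)\rangle=E\operatorname{div}f(W)$, gives
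$$\mathcal E=E\Big[2\sum_Sw_S\big(\|g_S\|^2-\operatorname{div}g_S\big)+(4a-1)\sum_Sw_S\|g_S\|^2-4a\|\bar g\|^2\Big]. \tag{A6}$$

If $L_S>c_S$, then $\operatorname{div}g_S=c_S^2/L_S=\|g_S\|^2$. If $L_S<c_S$, an event of positive probability, then $\operatorname{div}g_S=c_S+2>L_S=\|g_S\|^2$. Hence $\mathcal E<0$ for $0\le a\le1/4$.

Now let $a>1/4$, $p=r\ge4$ and $p_1=1$. Take the two candidates $\{1\}$ and $\{2\}$ with equal weights, where
$$x_1,\,x_2=\cos\omega\,\mathbf e_1\pm\sin\omega\,\mathbf e_2,\qquad 0<\omega<\pi/2,$$
and $x_j=\mathbf e_j$ for $j\ge3$. Let $\theta=(t/\sin\omega)\,\mathbf e_1$. Both bias vectors have length $t$, and their directions are $u_S=\sin\omega\,\mathbf e_1\mp\cos\omega\,\mathbf e_2$.

Put $c=r-3$. For each fixed $\eta$, as $t\to\infty$, we have $w_S\to1/2$ and $tg_S\to cu_S$. On the event $\|\eta\|\le t/2$, and for large $t$, the vectors $tg_S$ are bounded and the first sum in (A6) vanishes. The complementary event contributes $o(t^{-2})$. Dominated convergence gives
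$$t^2\mathcal E\to c^2(4a-1-4a\sin^2\omega),$$
which is positive for small $\omega$. □
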